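# A Dimension-Free Logarithmic Bound for Expected Shortfall Sensitivity in Gaussian Threshold Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a loss jumps as a risk factor crosses a threshold, the formula for the sensitivity of its Expected Shortfall (ES) at level $\alpha$ contains the factor $1/(1-\alpha)$. We ask whether sensitivities really grow at this rate. We consider sums of bounded terms, each determined by at most $D$ threshold events of a centred Gaussian vector or normal variance mixture. Under a common proportional stress on the factors, the sensitivity of ES per unit of total exposure is at most $C\big(D+\sqrt D\log\frac1{1-\alpha}\big)$. The constant $C$ is absolute, so the bound does not depend on the dimension, the correlations or the thresholds. For credit portfolios with fixed exposures, a nonsingular Gaussian copula and default probabilities at most $p<1/2$, we deduce that the worst-case sum of the sensitivities to default probabilities has exact order $\log\frac1{1-\alpha}$ per unit of exposure. In contrast, the rate $1/(1-\alpha)$ is attained by a single obligor in such a portfolio, and by the whole portfolio when the copula is unrestricted.

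**Key words:** Sensitivity analysis, Expected Shortfall, discontinuous models, credit risk, Gaussian inequalities.

## 1. Introduction

Derivatives of risk measures are used to rank model inputs and to allocate capital. In a smooth model, the derivative of Expected Shortfall is the average of a pathwise derivative over the tail event (Tasche 1999, Hong and Liu 2009). A bounded pathwise derivative therefore gives a bounded sensitivity at every confidence level. This reasoning does not apply to credit portfolios or tree ensembles, which are step functions of their inputs.

Pesenti, Millossovich and Tsanakas (2023) derive sensitivities for models with jumps. For a credit loss $L=\sum_j w_j\mathbf 1_{\{X_j\le d_j\}}$, their formula for a relative increase in the default probability $p_i$ reads

$$
\mathcal S_i=\frac{p_i}{1-\alpha}\,\mathbb E\big[(L_{-i}+w_i-q_\alpha)_+-(L_{-i}-q_\alpha)_+\,\big|\,X_i=d_i\big].\tag{1}
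$$

Here $L_{-i}$ is the loss without obligor $i$, and $q_\alpha$ is the $\alpha$-quantile of $L$. The conditioning is on the threshold and no longer on the tail event. Nothing visibly cancels the factor $1/(1-\alpha)$, which equals 1000 at the 99.9% level. In the numerical study of that paper, sensitivities rise with $\alpha$. How fast can they rise?

Two bounds are immediate. Formula (1) gives $\mathcal S_i\le p_iw_i/(1-\alpha)$. For a proportional stress on $n$ Gaussian factors, the likelihood ratio method (Broadie and Glasserman 1996, Chen and Glasserman 2008) gives a bound that is logarithmic in $1/(1-\alpha)$ but grows like $\sqrt n$. Since $n$ counts the idiosyncratic factors too, it is as large as the portfolio.

The closest results in probability concern anti-concentration of Gaussian maxima and order statistics (Nazarov 2003, Chernozhukov et al. 2015, Kozbur 2021, Giessing 2023, Vijaykumar 2026). For example, Kozbur bounds the density of the $k$-th largest coordinate by $2k(1+\mathbb E\max_j|X_j|)$. Such bounds treat one order statistic at a time, and they are not uniform in the dimension and the correlations together. We know of no earlier bound on the sensitivity that has this uniformity and improves on the rate $1/(1-\alpha)$.

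We prove such a bound, with the optimal logarithmic rate. It applies to a common proportional stress on the factors of a normal variance mixture, when each term of the model involves a bounded number of thresholds. For Gaussian credit portfolios with default probabilities at most $p<1/2$, it controls the sum of the sensitivities (1). It cannot be obtained one obligor at a time: in the same class of portfolios, the immediate bound on a single $\mathcal S_i$ is sharp whenever $1-\alpha<p$.

The proof reveals the Gaussian vector along growing subspaces, and stops once the tail event has become more likely than not. Some of the directions are sampled at random, as in Maurey's empirical method (Pisier 1981). The others are chosen to reduce the remaining correlation. This follows the idea of weakening dependence by conditioning, used by Montanari (2008), Raghavendra and Tan (2012) and Eldan (2020).

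Section 2 introduces the models and states the general bound. Section 3 treats default probabilities, and Section 4 gives an application to reinsurance credit risk. The proofs are in the appendices.

## 2. Sensitivity to a Proportional Stress

### 2.1. Step Models

The risk factors form a *normal variance mixture* $\boldsymbol X=\Theta\boldsymbol G$. The vector $\boldsymbol G$ is centred Gaussian, with unit variances and an arbitrary correlation matrix. The scalar $\Theta>0$ is independent of $\boldsymbol G$. Gaussian and Student t vectors are special cases. A *threshold indicator* is a function $\boldsymbol x\mapsto\mathbf 1_{\{x_k\le d\}}$ with $d\in\mathbb R$.

**Definition 1 (Step Model).** A step model of order $D\ge1$ and total exposure $W$ is a loss

$$
L=\ell(\boldsymbol X)=w_0+\sum_{j=1}^m w_j\,h_j(\boldsymbol X),\qquad w_1,\dots,w_m>0,\qquad \sum_{j=1}^m w_j=W,
$$

where $w_0\in\mathbb R$ and each $h_j$ is a $[0,1]$-valued function of at most $D$ threshold indicators.

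Negative coefficients are covered by replacing $h_j$ with $1-h_j$. A credit portfolio with long and short positions thus has order one, and $W$ is its gross exposure. A sum of regression trees with at most $D$ splits each has order $D$, and $W$ is the sum of the ranges of the trees. The observed inputs may be continuous, strictly increasing functions of the $X_k$. In that case the stress below acts on the latent scale.

Write $\mathrm{ES}_\alpha(L)=\frac1{1-\alpha}\int_\alpha^1\mathrm{VaR}_u(L)\,du$. By Rockafellar and Uryasev (2002), for $\alpha\in(0,1)$,

$$
\mathrm{ES}_\alpha(L)=\min_{q\in\mathbb R}\Big\{q+\frac{\mathbb E(L-q)_+}{1-\alpha}\Big\},\tag{2}
$$

and the minimisers are the points between the lower and upper $\alpha$-quantiles of $L$.

Throughout, $\Phi$ and $\phi$ are the standard normal distribution function and density. The letter $C$ denotes an absolute constant, whose value may change between occurrences.

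### 2.2. The Logarithmic Bound

We multiply all risk factors by the same number $s$. In a structural credit model, this is a stress on asset volatility.

**Theorem 1 (Proportional Stress).** *Let $\boldsymbol X$ be a normal variance mixture, and let $\ell(\boldsymbol X)$ be a step model of order $D$ and total exposure $W$. For all $\alpha\in[0,1)$ and $s>0$,*

$$
\big|\mathrm{ES}_\alpha(\ell(s\boldsymbol X))-\mathrm{ES}_\alpha(\ell(\boldsymbol X))\big|\le CW\Big(D+\sqrt D\log\frac1{1-\alpha}\Big)|\log s|.
$$

No differentiability is assumed. Letting $s\to1$ bounds the sensitivity whenever it exists.

The logarithm is needed. Take $L=W\mathbf 1_{\{X_1\le d\}}$ with $X_1$ standard normal and $\Phi(d)$ just below $1-\alpha$. The sensitivity is $W|d|\phi(d)/(1-\alpha)$, which is asymptotic to $2W\log\frac1{1-\alpha}$. The same model shows that VaR admits no such bound, since it jumps when the default probability crosses $1-\alpha$.

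A standard exponential variable $E$ has $\mathrm{ES}_\alpha(E)=1+\log\frac1{1-\alpha}$. Integrating Theorem 1 over $\alpha$ therefore gives a bound for risk measures in the form of Kusuoka (2001).

**Corollary 1 (Coherent Risk Measures).** *Let $\rho=\sup_{\mu\in\mathcal K}\int\mathrm{ES}_\alpha\,\mu(d\alpha)$, where $\mathcal K$ is a nonempty set of probability measures on $[0,1)$, and suppose that $\rho(E)<\infty$. In the setting of Theorem 1,*

$$
\big|\rho(\ell(s\boldsymbol X))-\rho(\ell(\boldsymbol X))\big|\le CDW\rho(E)\,|\log s|.
$$

### 2.3. A Gaussian Inequality

Suppose that $\Theta=1$. Write $X_k=\langle u_k,\xi\rangle$, where $\xi$ is standard normal in $\mathbb R^n$ and the $u_k$ are unit vectors. Differentiating the density of $s\xi$ gives

$$
\frac{d}{ds}\,\mathbb E(\ell(s\boldsymbol X)-q)_+\Big|_{s=1}=\mathbb E\big[(|\xi|^2-n)(L-q)_+\big].\tag{3}
$$

The weight $|\xi|^2-n$ has standard deviation $\sqrt{2n}$. Theorem 1 rests on the following estimate, in which $n$ does not affect the bound.

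**Theorem 2 (Gaussian Inequality).** *Let $L$ be a step model of order $D$ and total exposure $W$ in the factors $X_k=\langle u_k,\xi\rangle$. Let $q\in\mathbb R$ and $\beta=\mathbb P(L>q)$. Then*

$$
\big|\mathbb E\big[(|\xi|^2-n)(L-q)_+\big]\big|\le CW\beta\Big(D+\sqrt D\log\frac1\beta\Big),
$$

*where the right-hand side is read as zero if $\beta=0$.*

**Remark 1.** Let $X_{(1)}\ge\dots\ge X_{(m)}$ be the order statistics of a centred Gaussian vector with unit variances, and let $f_{(l)}$ be their densities. Take $L=\frac1m\sum_j\mathbf 1_{\{X_j>t\}}$ with $t\neq0$, and $q=(k-1)/m$. Then (3) and Theorem 2 give

$$
\frac{|t|}{m}\sum_{l=k}^m f_{(l)}(t)\le C\beta\log\frac e\beta,\qquad \beta=\mathbb P(X_{(k)}>t).
$$

This averaged anti-concentration inequality holds for every $m$ and every correlation matrix.

## 3. Sensitivity to Default Probabilities

Consider the credit loss

$$
L=\sum_{j=1}^m w_j\mathbf 1_{\{U_j\le p_j\}},\qquad w_j>0,\qquad W=\sum_{j=1}^m w_j,\tag{4}
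$$

where the $U_j$ are standard uniform and $p_j\in(0,1)$. Under a Gaussian copula, $U_j=\Phi(X_j)$ and $d_j=\Phi^{-1}(p_j)$. Fix $\alpha\in(0,1)$. Let $\mathcal S_i$ be the right derivative of $\mathrm{ES}_\alpha(L)$ at $\varepsilon=0$ when $p_i$ is replaced by $(1+\varepsilon)p_i$.

**Assumption 1.** The probability of each default pattern is continuously differentiable in $(p_1,\dots,p_m)$ near the baseline values.

This holds for every Gaussian copula with a nonsingular correlation matrix. Conditioning on $U_i=p_i$ is understood as the limit of conditioning on shrinking intervals.

Apart from the factor $p_i$, the next formula is that of Pesenti et al. (2023, Theorem 2 and Example 1). We include a proof because the loss (4) is discrete.

**Proposition 1 (Marginal Sensitivities).** *Let Assumption 1 hold, and let $q_\alpha$ be the upper $\alpha$-quantile of $L$. Then $\mathcal S_i$ exists and is given by (1), with conditioning on $U_i=p_i$. In particular,*

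$$
0\le\mathcal S_i\le\frac{p_iw_i}{1-\alpha}.\tag{5}
$$

*If all default probabilities are multiplied by $1+\varepsilon$, the right derivative of ES is $\sum_i\mathcal S_i$.*

**Theorem 3 (Worst-Case Growth).** *Fix $p\in(0,1/2)$, and put $d=\Phi^{-1}(p)$ and $c_p=p/(|d|\phi(d))$. The suprema below are over portfolios (4) of any size with all $p_j\le p$.*

*(i) Over nonsingular Gaussian copulas,*

$$
(1-o(1))\,c_p\log\frac1{1-\alpha}\ \le\ \sup\frac1W\sum_{i=1}^m\mathcal S_i\ \le\ C\,c_p\log\frac e{1-\alpha}.
$$

*The upper bound holds for all $\alpha\in(0,1)$, and the lower bound holds as $\alpha\to1$.*

*(ii) Over nonsingular Gaussian copulas, if $1-\alpha<p$,*

$$
\sup\,\max_i\frac{\mathcal S_i}{w_i}=\frac p{1-\alpha}.
$$

*(iii) Over all copulas satisfying Assumption 1, for every $\alpha\in(0,1)$,*

$$
\sup\frac1W\sum_{i=1}^m\mathcal S_i=\frac p{1-\alpha}.
$$

Thus a Gaussian portfolio can contain obligors whose sensitivity per unit of exposure has order $1/(1-\alpha)$. By part (i), their share of the total exposure is $O\big((1-\alpha)\log\frac1{1-\alpha}\big)$ for fixed $p$.

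**Remark 2.** We comment on the role of the assumptions.

- The restriction $p<1/2$ is needed in (i). Take two obligors with $w_j=p_j=1/2$, and let $\alpha>1/2$. If their correlation is close enough to $-1$, then $q_\alpha=1/2$, and (1) gives $\mathcal S_1+\mathcal S_2=1/(4(1-\alpha))$.

- The growth in (i) and (ii) requires some negative correlations. Without them, $\mathbb P(L_{-i}+w_i>q_\alpha\mid X_i=x)$ is nonincreasing in $x$. This is the positive regression dependence used by Benjamini and Yekutieli (2001). Formula (1) then gives $\mathcal S_i\le w_i\,\mathbb P(L>q_\alpha)/(1-\alpha)\le w_i$.

- For a Student t vector, $\Theta^2=\nu/S$ with $S\sim\chi^2_\nu$, and (3) holds with weight $\nu-S\le\nu$. Increasing $s$ then raises ES at rate at most $\nu W$ in $\log s$. For such increases, what Theorem 1 adds is uniformity in $\nu$.

## 4. Application to Reinsurance Credit Risk

In the reinsurance model of Pesenti et al. (2023, Section 5), the loss given default is random and depends on the defaults. The loss is

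$$
L=\sum_{j=1}^m\mathbf 1_{\{X_j\le d_j\}}\sum_k\min\{(Z_k-\delta_{jk})_+,\,l_{jk}\},\tag{6}
$$

with gross losses $Z_k$, deductibles $\delta_{jk}$ and finite limits $l_{jk}\ge0$. This is a uniform limit of step models of order two. Theorem 1 passes to the limit because it does not depend on the number of terms.

**Corollary 2 (Dependent Loss Given Default).** *Suppose that $(\boldsymbol X,\tilde{\boldsymbol Z})$ is a normal variance mixture, and that each $Z_k$ is a continuous, strictly increasing function of $\tilde Z_k$. Suppose that each $\delta_{jk}$ is at least the median of $Z_k$. Let $L'$ be the loss (6) with thresholds $d_j'$, where $d_j\le d_j'<0$. Then, with $W=\sum_{j,k}l_{jk}$ and $\alpha\in[0,1)$,*

$$
0\le\mathrm{ES}_\alpha(L')-\mathrm{ES}_\alpha(L)\le CW\log\Big(\frac e{1-\alpha}\Big)\max_j\log\frac{d_j}{d_j'}.
$$

The portfolio studied in that paper meets these conditions. It has a t copula, deductibles at the 55% and 85% quantiles, and default probabilities of at most 1.5%.

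## 5. Conclusion

The factor $1/(1-\alpha)$ in the sensitivity formula reflects the true worst case for a single obligor. For a common proportional stress on Gaussian factors, and for step models of fixed order, the worst case is logarithmic, whatever the size and correlation structure of the model.

These results concern rates of growth. We have not optimised $C$, and we do not claim a numerical improvement on (5) at any particular confidence level. We leave open the best constant, the best dependence on $D$, and whether $W$ can be replaced by $\mathrm{ES}_\alpha(L)$ in Theorem 3(i), with a constant depending on $p$.

## Appendix A: Proofs of Theorems 1 and 2

### A.1. Three Lemmas

We work in the setting of Theorem 2. By translation and scaling, assume that $w_0=0$ and $W=1$, so that $0\le L\le1$. Put $F=(L-q)_+$.

List the threshold indicators of all the terms, with repetitions, as $I_a=\mathbf 1_{\{\langle u_a,\xi\rangle\le t_a\}}$. Put $c_a=w_j$ if $I_a$ belongs to term $j$. Then $\sum_ac_a\le D$, and changing a set of indicators changes $L$ by at most the sum of their $c_a$.

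For a subspace $V\subseteq\mathbb R^n$, let $P_V$ be the orthogonal projection onto $V$, and let $\sigma_a=\sigma_a(V)=|P_{V^\perp}u_a|$. If $\sigma_a=0$, then $I_a$ is a function of $P_V\xi$. Otherwise,

$$
I_a=\mathbf 1_{\{\langle\hat u_a,\xi\rangle\le\tau_a\}},\qquad \hat u_a=\frac{P_{V^\perp}u_a}{\sigma_a},\qquad \tau_a=\frac{t_a-\langle u_a,P_V\xi\rangle}{\sigma_a}.
$$

Sums involving $\hat u_a$ or $\tau_a$ run over the indices with $\sigma_a>0$. Define

$$
\Pi(V)=\sum_ac_a\sigma_a,\qquad \lambda(V)=\max_{|e|=1}\sum_ac_a\sigma_a\langle\hat u_a,e\rangle^2 .
$$

We have $0\le\Pi(V)\le D$, and $\Pi(V)$ does not increase when $V$ is enlarged.

**Lemma 1.** *For every subspace $V$,*

$$
\Big|\mathbb E\big[(|P_{V^\perp}\xi|^2-\dim V^\perp)\,F\,\big|\,P_V\xi\big]\Big|\le D/4 .
$$

*Proof.* Fix $P_V\xi$ and multiply $P_{V^\perp}\xi$ by $s$. As in (3), the conditional expectation in the statement is the derivative at $s=1$ of the conditional mean of $F$. The indicator $I_a$ changes with conditional probability $|\Phi(\tau_a/s)-\Phi(\tau_a)|$. Hence the derivative has absolute value at most $\sum_ac_a|\tau_a|\phi(\tau_a)\le D\phi(1)<D/4$. ∎

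**Lemma 2.** *For every subspace $V$ and integer $k\ge1$, there are subspaces $V\subseteq V'\subseteq V''$ such that $\dim V''=\min\{n,\dim V+k\}$ and*

$$
k\,\lambda(V')\le2\big(\Pi(V)-\Pi(V'')\big).
$$

*Proof.* If $V\ne\mathbb R^n$, the maximum defining $\lambda(V)$ is attained at some $e\in V^\perp$. Adding $e$ to $V$ multiplies each nonzero $\sigma_a$ by

$$
\sqrt{1-\langle\hat u_a,e\rangle^2}\le1-\tfrac12\langle\hat u_a,e\rangle^2 .
$$

It therefore lowers $\Pi$ by at least $\lambda(V)/2$. If $V=\mathbb R^n$, then $\lambda(V)=0$, and we leave $V$ unchanged.

Repeat this step $k$ times, obtaining $V=V^0\subseteq\dots\subseteq V^k=V''$. Then $\sum_{l<k}\lambda(V^l)\le2(\Pi(V)-\Pi(V''))$. Take for $V'$ a space among $V^0,\dots,V^{k-1}$ with the smallest $\lambda$. ∎

The next lemma shows that $L$ is well predicted from $P_V\xi$ when $\lambda(V)$ is small. Its proof uses the Brownian approach to Gaussian concentration (Cirel'son et al. 1976). We also use the inequalities of Burkholder (1988): for a bounded continuous martingale $M$ on $[0,1]$ and $b\ge2$,

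$$
(b-1)^{-1}\big\|\langle M\rangle_1^{1/2}\big\|_b\le\|M_1-M_0\|_b\le(b-1)\big\|\langle M\rangle_1^{1/2}\big\|_b.\tag{7}
$$

**Lemma 3.** *For every subspace $V$ and integer $r\ge1$, there is a nonnegative function $v(V)$ of $P_V\xi$ such that*

$$
\mathbb E\Big[\big(L-\mathbb E[L\mid P_V\xi]\big)^{2r}\,\Big|\,P_V\xi\Big]\le v(V)^r,\qquad \mathbb E\,v(V)\le16\,r^5D\,\lambda(V).
$$

*Proof.* Fix $P_V\xi$. Realise $P_{V^\perp}\xi$ as $B_1$, where $B$ is a standard Brownian motion in $V^\perp$. Consider the bounded continuous martingales

$$
M_t=\mathbb E[L\mid B_t]=H(t,B_t),\qquad M^a_t=\mathbb E[I_a\mid B_t]=H_a(t,B_t).
$$

For $t<1$, the functions $H$ and $H_a$ are smooth, and

$$
H_a(t,x)=\Phi\Big(\frac{\tau_a-\langle\hat u_a,x\rangle}{\sqrt{1-t}}\Big).
$$

In particular, $\nabla H_a$ is parallel to $\hat u_a$.

Translates of a half-space are nested. So moving the starting point from $x$ to $x'$, with the same Brownian increment, changes $I_a$ with probability $|H_a(t,x')-H_a(t,x)|$. Consequently,

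$$
|H(t,x')-H(t,x)|\le\sum_ac_a|H_a(t,x')-H_a(t,x)|.
$$

For a unit vector $e\in V^\perp$, the Cauchy–Schwarz inequality now gives

$$
\langle\nabla H,e\rangle^2\le\Big(\sum_ac_a|\nabla H_a|\,|\langle\hat u_a,e\rangle|\Big)^2\le\lambda(V)\sum_a\frac{c_a}{\sigma_a}|\nabla H_a|^2 .
$$

By Itô's formula, $\langle M\rangle_1\le\lambda(V)\sum_a(c_a/\sigma_a)\langle M^a\rangle_1$. Apply (7) to $M$, then Minkowski's inequality in $L^r$, and then (7) to each $M^a$. With norms taken conditionally on $P_V\xi$, this yields

$$
\|M_1-M_0\|_{2r}^2\le(2r)^4\lambda(V)\sum_a\frac{c_a}{\sigma_a}\|I_a-\Phi(\tau_a)\|_{2r}^2 .
$$

Moreover, $\|I_a-\Phi(\tau_a)\|_{2r}^{2r}\le\Phi(\tau_a)\Phi(-\tau_a)\le e^{-\tau_a^2/2}$. The first claim therefore holds with

$$
v(V)=16\,r^4\lambda(V)\sum_a\frac{c_a}{\sigma_a}\,e^{-\tau_a^2/(2r)}.
$$

Unconditionally, $\tau_a$ is normal with variance $\sigma_a^{-2}-1$. Whatever its mean,

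$$
\mathbb E\,e^{-\tau_a^2/(2r)}\le\Big(1+\frac{\sigma_a^{-2}-1}{r}\Big)^{-1/2}\le\sqrt r\,\sigma_a .
$$

Summing over $a$ proves the second claim. ∎

### A.2. Proof of Theorem 2

The case $\beta=0$ is trivial. The case $\beta=1$ follows from Lemma 1 with $V=\{0\}$. Assume that $0<\beta<1$, so that $q\ge0$ and $0\le F\le1$. Put

$$
r=\lceil2+\log(D/\beta)\rceil,\qquad N_i=2^ir,
$$

and fix $i_*\ge1$ with $N_{i_*}\ge n$.

*Step 1: the subspaces.* Start with $V_{-1}=\{0\}$. At stage $i=0,\dots,i_*$, proceed as follows.

1. Apply Lemma 2 to $V_{i-1}$ with $k=DN_i$, using a fixed rule to break ties. This gives $V_i'\subseteq V_i''$.
2. Draw $N_i$ independent term indices with probabilities $w_1,\dots,w_m$, independently of $\xi$ and of the earlier draws.
3. Let $V_i$ be spanned by $V_i''$ and the vectors $u_a$ of the drawn terms.

All these spaces depend on the draws only. They satisfy $\dim V_i-\dim V_{i-1}\le2DN_i$ and $V_{i_*}=\mathbb R^n$. Since $\Pi(V_i)\le\Pi(V_i'')$, the bounds from Lemma 2 telescope, and

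$$
\sum_iN_i\,\lambda(V_i')\le2.\tag{8}
$$

Let $\mathcal G_i$ be generated by $P_{V_i'}\xi$ and the draws before stage $i$. Let $\mathcal F_i$ be generated by $P_{V_i}\xi$ and the draws up to and including stage $i$. Then $\mathcal G_i\subseteq\mathcal F_i\subseteq\mathcal G_{i+1}$.

*Step 2: predicting the loss.* Put $b_i=\min\{1,N_i\,v(V_i')\}$, which is $\mathcal G_i$-measurable. Define a predictor $\tilde L_i$ in two cases.

- If $b_i<1$, let $\tilde L_i=\mathbb E[L\mid\mathcal G_i]$.
- If $b_i=1$, let $\tilde L_i$ be the average of $h_j$ over the indices drawn at stage $i$.

In both cases $\tilde L_i$ is $\mathcal F_i$-measurable. We claim that

$$
\mathbb E\big[N_i^r(L-\tilde L_i)^{2r}\,\big|\,\mathcal G_i\big]\le(rb_i)^r.\tag{9}
$$

In the first case this follows from Lemma 3. In the second case, condition also on $\xi$. Then $\tilde L_i$ is an average of $N_i$ independent $[0,1]$-valued variables with mean $L$. By the inequality of Hoeffding (1963), $N_i(L-\tilde L_i)^2$ exceeds $y$ with probability at most $2e^{-2y}$. Its $r$-th moment is thus at most $2^{1-r}r!\le r^r$, which proves (9).

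By Lemma 3, (8) and $r\ge\log D$, we also have

$$
\sum_i\mathbb E\,b_i\le32\,r^5D\le C^r.\tag{10}
$$

This bound does not involve the number of stages. It is what removes the dimension from the final estimate.

*Step 3: stopping.* Let $T$ be the first $i\in\{0,\dots,i_*\}$ with $\mathbb P(L>q\mid\mathcal F_i)>1/2$, and put $T=\infty$ if there is none. Then

$$
\beta\ge\sum_i\mathbb P(T=i,\,L>q)\ge\tfrac12\,\mathbb P(T<\infty).
$$

Put $Q_i=|P_{V_i}\xi|^2-\dim V_i$, so that $Q_{i_*}=|\xi|^2-n$. With sums over $0\le i<i_*$,

$$
|\xi|^2-n=Q_0+\sum_i(Q_{i+1}-Q_i)\mathbf 1_{\{T>i\}}+\sum_i(Q_{i_*}-Q_i)\mathbf 1_{\{T=i\}}.
$$

Multiply by $F$ and take expectations. Apply Lemma 1 conditionally on $\mathcal F_i$ to each term of the last sum. That sum contributes at most $\frac D4\,\mathbb P(T<\infty)\le D\beta/2$ in absolute value. Hence

$$
\big|\mathbb E[(|\xi|^2-n)F]\big|\le\frac{D\beta}2+\mathbb E R,\qquad R=|Q_0|F+\sum_i|Q_{i+1}-Q_i|\,F\,\mathbf 1_{\{T>i\}}.\tag{11}
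$$

*Step 4: moments before stopping.* For $0\le i<i_*$, define

$$
x_i=\frac{|Q_{i+1}-Q_i|}{\sqrt{DN_i}},\qquad y_i=\sqrt{N_i}\,F\,\mathbf 1_{\{T>i\}},
$$

so that $R=|Q_0|F+\sqrt D\sum_ix_iy_i$.

We use the standard estimate $\|\chi^2_k-k\|_b\le C(\sqrt{kb}+b)$ for $b\ge1$, which follows from Laurent and Massart (2000, Lemma 1). Given all the draws and $P_{V_i}\xi$, the increment $Q_{i+1}-Q_i$ is a centred chi-squared variable with at most $4DN_i$ degrees of freedom. Given the draws, $Q_0$ is of the same type, with at most $2Dr$ degrees of freedom. Since $r\le N_i$,

$$
\mathbb E[x_i^{4r}\mid\mathcal G_i]\le(Cr)^{2r},\qquad \|Q_0\|_r\le C\sqrt D\,r.\tag{12}
$$

On $\{T>i\}$ we have $\mathbb P(L\le q\mid\mathcal F_i)\ge1/2$. On $\{L\le q\}$ we have $|L-\tilde L_i|\ge(\tilde L_i-q)_+$. Therefore

$$
(\tilde L_i-q)_+^{2r}\,\mathbf 1_{\{T>i\}}\le2\,\mathbb E[(L-\tilde L_i)^{2r}\mid\mathcal F_i].
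$$

Since $F\le|L-\tilde L_i|+(\tilde L_i-q)_+$, it follows from (9) that

$$
\mathbb E[y_i^{2r}\mid\mathcal G_i]\le3\cdot2^{2r-1}(rb_i)^r\le(6rb_i)^r.\tag{13}
$$

*Step 5: summing over stages.* Put $y^*=\max_iy_i$ and $z^*=\max_ix_i^2y_i$. By (12), (13) and the conditional Cauchy–Schwarz inequality,

$$
\mathbb E[(x_i^2y_i)^r\mid\mathcal G_i]\le(Cr)^{3r/2}\,b_i^{r/2}.
$$

Since $b_i\le1$ and $r\ge2$, both $b_i^r$ and $b_i^{r/2}$ are at most $b_i$. Bound $(y^*)^{2r}$ by $\sum_iy_i^{2r}$ and $(z^*)^r$ by $\sum_i(x_i^2y_i)^r$. Then (10) gives

$$
\|y^*\|_r\le\|y^*\|_{2r}\le Cr^{1/2},\qquad \|z^*\|_r\le Cr^{3/2}.
$$

The nonzero $y_i$ form a geometric progression with ratio $\sqrt2$. Hence $\sum_i\sqrt{y_i}\le(1-2^{-1/4})^{-1}\sqrt{y^*}\le7\sqrt{y^*}$, and

$$
\sum_ix_iy_i\le\sqrt{z^*}\sum_i\sqrt{y_i}\le7\sqrt{z^*y^*}.
$$

The $L^r$ norm of the right-hand side is at most $7\|z^*\|_r^{1/2}\|y^*\|_r^{1/2}\le Cr$. Together with (12) and $F\le1$, this shows that $\|R\|_r\le C\sqrt D\,r$.

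Finally, $R$ vanishes outside $\{L>q\}$. By Hölder's inequality and $\beta^{-1/r}\le e$,

$$
\mathbb E R\le\beta^{1-1/r}\|R\|_r\le C\beta\sqrt D\,r\le C\beta\Big(D+\sqrt D\log\frac1\beta\Big).
$$

Inserting this in (11) completes the proof. ∎

### A.3. Proof of Theorem 1

The function $\omega(\beta)=\beta\big(D+\sqrt D\log(1/\beta)\big)$ is concave and nondecreasing on $[0,1]$. Put $L_t=\ell(e^t\boldsymbol X)$ and $\psi(t,q)=\mathbb E(L_t-q)_+$.

Given $\Theta$, the loss $L_t$ is a step model in $\boldsymbol G$ with the same order and total exposure. By (3) and Theorem 2, the conditional mean of $(L_t-q)_+$ is differentiable in $t$. Its derivative has absolute value at most $CW\omega(\mathbb P(L_t>q\mid\Theta))\le CWD$. Dominated convergence and Jensen's inequality give

$$
|\partial_t\psi(t,q)|\le CW\,\omega\big(\mathbb P(L_t>q)\big).
$$

Let $\alpha\in(0,1)$. By (2), the map $t\mapsto\mathrm{ES}_\alpha(L_t)$ is Lipschitz. Let $q_t$ be a minimiser in (2) for $L_t$, so that $\mathbb P(L_t>q_t)\le1-\alpha$. As $h\to0$ from either side,

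$$
\mathrm{ES}_\alpha(L_{t+h})-\mathrm{ES}_\alpha(L_t)\le\frac{\psi(t+h,q_t)-\psi(t,q_t)}{1-\alpha}\le CW\frac{\omega(1-\alpha)}{1-\alpha}|h|+o(h).
$$

This bounds the absolute value of the derivative wherever it exists. Integrating between $0$ and $\log s$ proves the theorem for $\alpha>0$. The case $\alpha=0$ follows by continuity. ∎

## Appendix B: Proofs for Sections 3 and 4

In this appendix, $\beta=1-\alpha$.

*Proof of Proposition 1.* Put $\psi(\boldsymbol p,q)=\mathbb E(L-q)_+$. By Assumption 1, $\psi$ and its gradient in $\boldsymbol p$ are jointly continuous. Raising $p_i$ by $h$ adds $w_i$ to the loss on $\{p_i<U_i\le p_i+h\}$. Hence

$$
\partial_{p_i}\psi=\mathbb E\big[(L_{-i}+w_i-q)_+-(L_{-i}-q)_+\,\big|\,U_i=p_i\big].
$$

This quantity lies in $[0,w_i]$ and is nonincreasing in $q$.

The minimum in (2) may be taken over the compact set $[0,W]$. By the theorem of Danskin (1967), the one-sided derivative of ES in a direction $\boldsymbol v$ is the least value of $\sum_iv_i\,\partial_{p_i}\psi/\beta$ over the minimisers $q$. For every $\boldsymbol v\ge0$, this least value is attained at the upper quantile. All the claims follow. ∎

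*Proof of Theorem 3.*

*Part (i), upper bound.* Multiplying all default probabilities by $1+\varepsilon$ moves the thresholds to $d_j(\varepsilon)=\Phi^{-1}((1+\varepsilon)p_j)$. These are negative for small $\varepsilon>0$. Put $s=\max_jd_j/d_j(\varepsilon)$. Then $\{X_j\le d_j(\varepsilon)\}\subseteq\{sX_j\le d_j\}$, so the stressed loss is at most $\ell(s\boldsymbol X)$.

The function $t\mapsto\Phi(-t)/(t\phi(t))$ decreases on $(0,\infty)$. Hence

$$
\log s=\varepsilon\max_j\frac{p_j}{|d_j|\phi(d_j)}+o(\varepsilon)\le c_p\,\varepsilon+o(\varepsilon).
$$

The bound follows from monotonicity of ES, Theorem 1 with $D=1$, and Proposition 1.

*Part (i), lower bound.* Take two obligors with exposures $1/2$ and default probabilities $p$. For $\theta\in(0,\pi/2)$, let

$$
X_{1},X_2=-\xi_1\sin\theta\pm\xi_2\cos\theta .
$$

Both default on the wedge

$$
K=\{|\xi_2|\le(\xi_1-a)\tan\theta\},\qquad a=|d|/\sin\theta .
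$$

The probability of $K$ is positive and continuous in $\theta$. It tends to $0$ as $\theta\to0$, and to $p$ as $\theta\to\pi/2$. For $\beta<p$, choose $\theta$ with $\mathbb P(K)=\beta(1-\beta)$. Then $q_\alpha=1/2$ and $(L-q_\alpha)_+=\frac12\mathbf 1_K$. Also $\theta\to0$ as $\beta\to0$.

The two thresholds are equal, so the joint stress is a proportional stress with $\log s=c_p\varepsilon+o(\varepsilon)$. By Proposition 1 and (3),

$$
\mathcal S_1+\mathcal S_2=\frac{c_p}{2\beta}\,\mathbb E\big[(|\xi|^2-2)\mathbf 1_K\big]\ge\frac{c_p(1-\beta)}2\,(a^2-2).
$$

For $\theta\le\pi/4$, the triangle $K\cap\{\xi_1\le a+1\}$ lies within distance $a+2$ of the origin. Its area is $\tan\theta\ge|d|/a$. Therefore

$$
\beta\ge\frac{|d|}{2\pi a}\,e^{-(a+2)^2/2}.
$$

This gives $a^2\ge(2-o(1))\log(1/\beta)$, as required.

*Part (ii).* The upper bound is (5). For the lower bound, fix $p_*\in(p-\beta,p)$ and put $d_*=\Phi^{-1}(p_*)$. Let $Y,\xi_0,\dots,\xi_N$ be independent standard normal variables, and consider the following portfolio.

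| Obligor | Risk factor | Exposure | Default probability |
|---|---|---|---|
| $*$ | $Y$ | $1/N$ | $p_*$ |
| $0$ | $\sqrt{1-1/N}\,Y+\xi_0/\sqrt N$ | $1$ | $p$ |
| $j=1,\dots,N$ | $(\xi_j-Y)/\sqrt2$ | $1/N$ | $p$ |

Its correlation matrix is nonsingular. Given $Y=y\ne d$, both $L$ and $L_{-*}$ converge in probability, as $N\to\infty$, to

$$
g(y)=\mathbf 1_{\{y\le d\}}+\Phi(\sqrt2\,d+y).
$$

The function $g$ exceeds one exactly on $(-\infty,d]$, where it is continuous and strictly increasing. So $g(Y)$ has the unique $\alpha$-quantile $g(y_0)$, where $\Phi(y_0)=p-\beta$. It follows that $q_\alpha\to g(y_0)<g(d_*)$, and hence

$$
\mathbb P(L_{-*}\ge q_\alpha\mid Y=d_*)\to1.
$$

By (1), $\mathcal S_*/w_*\to p_*/\beta$. Now let $p_*\uparrow p$.

*Part (iii).* The upper bound is again (5). Choose $0<\delta<\min\{p,\beta/2\}$, and put $J=(p-\delta,p+\delta)$. With probability $2\delta$, draw $U_1,\dots,U_m$ independently and uniformly from $J$. Otherwise, draw them independently and uniformly from $(0,1)\setminus J$. Each $U_j$ is then standard uniform.

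Take $w_j=1/m$ and $p_j=p$. The pattern probabilities are polynomials on $J^m$, so Assumption 1 holds.

As $m\to\infty$, the loss tends to $1/2$ in the first regime, and to $(p-\delta)/(1-2\delta)<1/2$ in the second. Since $2\delta<\beta$, the quantile $q_\alpha$ tends to the second value. Conditioning on $U_i=p$ selects the first regime. Thus $\mathbb P(L_{-i}\ge q_\alpha\mid U_i=p)\to1$. By (1) and symmetry, $\sum_i\mathcal S_i\to p/\beta$. ∎

*Proof of Corollary 2.* Put $s=\max_jd_j/d_j'\ge1$. Let $L^{(s)}$ be the loss (6) after multiplying $(\boldsymbol X,\tilde{\boldsymbol Z})$ by $s$. A layer on $Z_k$ pays only if $\tilde Z_k>0$, so the scaling does not reduce any layer. Also $\{X_j\le d_j'\}\subseteq\{sX_j\le d_j\}$. Hence $L\le L'\le L^{(s)}$.

Each layer equals $\int_{\delta_{jk}}^{\delta_{jk}+l_{jk}}\mathbf 1_{\{Z_k>z\}}\,dz$. Replace these integrals by Riemann sums on $N$ equal intervals. The result is a step model of order two and total exposure $W$, which differs from (6) by at most $W/N$ at every value of the factors. Apply Theorem 1 to this model and let $N\to\infty$. ∎
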